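# Combination Distillation for Arbitrary Learners: From Continuous or Finite Memories to Reweighted Training Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A *combination distillation* is a small dataset that can stand in for a large one whatever data are added later. We study this task for an arbitrary learner, meaning any map from weighted datasets to a metric space of models. Suppose that every dataset can be summarized by $m$ real numbers, continuous in the example weights, which determine the model trained with any additional data up to error $\varepsilon$. We prove that $m+1$ reweighted examples from an original set of $n$ then achieve error $2\varepsilon\lceil\log_2(n-m)\rceil$. If the summary's error is proportional to the summarized share of the data, the logarithm disappears. The size, the factor 2 and the logarithm cannot be improved in general. Up to further logarithmic factors, the same holds for summaries of $b$ bits, with no continuity assumption. For learners continuous in the weights, exact distillation into boundedly many reweighted examples is possible if and only if the learner is a function of finitely many feature sums. For locally Lipschitz learners on $\mathbb R^d$, if $k$ weighted synthetic points of the same total weight always give an exact distillation, then so do $k(d+1)$ real ones, and this is sharp. The replacement examples are shown to exist; we give no efficient algorithm for finding them.

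## 1 Introduction

A system that learns over time must decide what to keep from its past. It can keep some training examples, or synthesize artificial ones by dataset distillation (DD) [29]. It can also keep something that is not a dataset at all, such as curvature estimates or the weights of a generative model. The case for the last two options is that they are more expressive than the first. How much that expressiveness is worth is disputed, and recent benchmarks find well-chosen real subsets competitive with distilled sets [7, 25].

Izzo and Zou [14] formalized what continual learning asks of DD: the small set must give the right model after being combined with *any* other dataset. They achieved this for linear regression and gave impossibility results for logistic and kernel regression. They left open the status of other generalized linear models (GLMs), of approximate distillation, and of distillation for several architectures at once.

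In this work, we show that their requirement has strong consequences for every learner. The reason is an exchange principle. If two parts of a dataset have the same summary, then one can be replaced by a second copy of the other, because the rest of the dataset counts as "other data." This removes distinct examples without using any property of the learner. Our contributions are the following.

- Any memory of $m$ real numbers that is continuous in the weights, and valid for all datasets and all additional data, can be replaced by $m+1$ reweighted real examples. The error doubles if it is proportional to the summarized share of the data, and grows by a logarithmic factor otherwise. Both bounds are sharp (Theorems 1 and 2).
- Any such memory of $b$ bits, continuous or not, can be replaced by $b$ real examples with integer multiplicities, up to logarithmic factors (Theorem 3). For proportional error, this characterizes the worst-case number of real examples needed, up to logarithms and a factor 4 in the error (Corollary 4).
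- For learners continuous in the weights, one integer determines the cost of exact distillation by real examples (Theorem 5). For locally Lipschitz learners on $\mathbb R^d$, synthetic sets of the same total weight save at most a factor $d+1$, which is attained (Theorem 6).
- Among ridge-regularized canonical GLMs with everywhere finite cumulant function, only linear regression has exact distillations of bounded size. We also rule these out for two or more gradient steps on nondegenerate analytic losses, at all but countably many step sizes (Corollary 7).

## 2 Related Work

Most size bounds for DD concern a particular model, such as GLMs [14], kernel ridge regression [5, 23] or two-layer networks [17]. The work [21] studies unions of separately distilled sets and observes that a rule for compressing statistics commutes with averaging only if it is affine. Memory lower bounds for continual learning appear in [4, 19], and [15] rules out an exact continuous state of fixed dimension for logistic regression. Our results instead compare different kinds of memory for one arbitrary learner.

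When the memory is a sum of $m$ features, reduction to $m+1$ examples is Carathéodory's theorem. For additive queries, discrepancy theory connects small subsets with small data structures [16, 30]. Exchanging two subsets with equal sums is the idea behind the integer Carathéodory bound of [10], and our halving step for finite memories follows the partial coloring argument of [28]. In our setting neither the learner nor the memory has additive structure. Continuous encoders with unrestricted decoders come from approximation theory [6].

Our topological tool is consensus division, which goes back to necklace splitting [1] and holds for non-additive valuations when the number of parts is prime [11, 27]. It was recently applied to non-additive discrepancy [9, 13], and our Lemma 8 is a version of Lemma 9 in [13]. Our combinatorial tool is the spread lemma from work on sunflowers [2, 12]. To our knowledge, the use of these tools to turn memories into datasets is new.

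Theorem 5 is in the spirit of the Pitman–Koopman–Darmois theorem [20] (see also [26]) and of the reduction from turnstile streaming to linear sketches [22]. It needs no likelihood, differentiability or deletions.

## 3 Notation & Formal Problem Statement

Let $Z$ be the set of possible examples, labels included. A *dataset* is a finitely supported function $D:Z\to[0,\infty)$. Its *size* $|D|$ is the number of examples in its support, and its *weight* is $W(D)=\sum_zD(z)$. Multisets are the integer-valued datasets, and $D+E$ extends multiset union. We write $\delta_z$ for one copy of $z$. Datasets are nonempty, except that the additional data $E$ may be empty. The *share* of $D$ in $D+E$ is
$$\tau(D,E)=\frac{W(D)}{W(D)+W(E)}.$$

A *learner* is any map $\theta$ from datasets to a metric space $(\Theta,\rho)$. For randomized training, $\theta(D)$ can be the law of the trained model. To cover many hyperparameters or architectures, it can be the list of all the resulting models, with the (truncated) supremum metric.

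**Definition 1.** *A dataset $D'$ is an $\varepsilon$-combination distillation ($\varepsilon$-CD) of $D$ if $\rho(\theta(D'+E),\theta(D+E))\le\varepsilon$ for all $E$. It is a* proportional *$\varepsilon$-CD if the bound is $\varepsilon\tau(D,E)$. It is a* replay set *for $D$ if $\operatorname{supp}D'\subseteq\operatorname{supp}D$ and $W(D')=W(D)$.*

A $0$-CD is called *exact*. This is the notion in [14], extended to weights. Proportional error arises naturally. Suppose $\theta$ minimizes an average differentiable convex loss plus $\lambda\|\theta\|^2$. If two datasets of equal weight have average gradients within $\gamma$ everywhere, then by strong convexity each is a proportional $\gamma/(2\lambda)$-CD of the other.

**Definition 2.** *A* memory with error $\varepsilon$ *is an encoder $M$ and a decoder $F$ such that*
$$\rho\big(F(M(D),W(D),E),\ \theta(D+E)\big)\le\varepsilon\quad\text{for all }D,E.$$
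*It has* proportional error $\varepsilon$ *if the bound is $\varepsilon\tau(D,E)$. It is* $m$-dimensional *if $M$ takes values in $\mathbb R^m$ and is continuous in the weights. It has* $b$ bits *if $M$ takes at most $2^b$ values.*

"Continuous in the weights" means continuous on $[0,\infty)^X\setminus\{0\}$ for each finite $X\subseteq Z$. The decoder is unrestricted. In particular, every method for combination distillation is a memory, whose decoder trains on the synthetic set together with $E$.

## 4 Theoretical Results

### 4.1 Real-Valued Memories

We start with the main result, which makes no assumption on the learner.

**Theorem 1.** *Let $\theta$ be a learner with an $m$-dimensional memory, and let $D$ have size $n>m$.*

*(a) If the memory has proportional error $\varepsilon$, then $D$ has a replay set of size at most $m+1$ that is a proportional $2\varepsilon$-CD.*

*(b) If the memory has error $\varepsilon$, then for each integer $j\ge0$, $D$ has a replay set of size at most $m+1+\lfloor(n-m-1)/2^j\rfloor$ that is a $2\varepsilon j$-CD. In particular, size $m+1$ is achieved with error $2\varepsilon\lceil\log_2(n-m)\rceil$.*

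For (a), we divide the weights of $D$ into very many parts that the memory cannot tell apart. This can be done with so little overlap that one part has at most $m+1$ examples. We then replace every other part by that one. The errors are proportional to the weights of the parts, so their total does not grow with the number of parts.

For example, suppose a DD method outputs $k$ equally weighted points of $\mathbb R^d$, continuously in the input weights, with total weight determined by $W(D)$. Any combination guarantee it has for all inputs transfers, with the losses above, to $kd+1$ real examples.

Part (a) also gives an online guarantee by merge-and-reduce [3]. Reduce each of $T$ arriving tasks to a replay set, and merge and reduce any two sets that represent equally many tasks. There are $L=1+\lfloor\log_2T\rfloor$ levels, and the reductions at each level act on disjoint parts of the data. Between tasks we therefore store at most $(m+1)L$ examples, with proportional error $2\varepsilon L$.

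No term in Theorem 1 can be dropped.

**Theorem 2.** *(a) For every $m$, some learner with an exact $m$-dimensional memory has a dataset whose exact replay sets all have size $m+1$.*

*In (b) and (c), $Z$ is infinite, $D$ consists of $n$ distinct examples of unit weight, and $D'$ is any $\varepsilon'$-CD of $D$ of size $k\le n$, possibly synthetic.*

*(b) For some learner with a one-dimensional memory of error $\varepsilon=1/2$, necessarily $\varepsilon'\ge2\varepsilon\log_2(n/k)$.*

*(c) For some learner with a zero-dimensional memory of proportional error $\varepsilon=1$, necessarily $\varepsilon'\ge2\varepsilon(1-k/n)$.*

The learner in (b) outputs one real number, continuous in the weights, and the lower bound already holds for empty $E$. Thus Theorem 1 has no analogue for the single-model distillation of [14]. The requirement to combine with other data is essential.

### 4.2 Finite Memories

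We now drop continuity and count bits. In this subsection all datasets, including $E$, are multisets, as in [14]. We allow $(M,F)$ to be random, provided that for each input, with probability at least $1/2$, the guarantee holds simultaneously for all $E$.

**Theorem 3.** *Let $\theta$ be any learner and $D$ a multiset of weight $n$. Suppose there is a memory with $b\ge1$ bits that is valid for the multisets of weight at most $n$ supported in $\operatorname{supp}D$.*

*(a) Let $B=b+\log_2n+2$ and assume $n\ge B$. If the memory has error $\varepsilon$, then $D$ has an integer replay set of size at most $8B$ that is a $2\varepsilon\lceil\log_2(n/B)\rceil$-CD.*

*(b) If the memory has proportional error $\varepsilon$, then $D$ has an integer replay set of size $O(b\log(2b)\log(2n))$ that is a proportional $4\varepsilon$-CD. The implied constant is absolute.*

The obstacle in (b) is that disjoint parts need never have the same code, since the memory might record one of its input examples. We instead find many parts that have the same code and overlap in a small common core. Each exchange leaves the core in place, so it can be used again.

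The memory in Theorem 3 may be tailored to the examples of $D$. This gives a converse that does not depend on the dimension of the data.

**Corollary 4.** *Fix a learner, a finite set $X\subseteq Z$ and $n\ge|X|$, and consider the multisets on $X$ of weight at most $n$. Let $b(\varepsilon)\ge1$ be the fewest bits in a memory for them with proportional error $\varepsilon$. Let $k(\varepsilon)$ be the least $k$ such that each has an integer replay set of size at most $k$ that is a proportional $\varepsilon$-CD. Then*
$$b(\varepsilon)\le\lceil2k(\varepsilon)\log_2(n+1)\rceil,\qquad k(4\varepsilon)=O\big(b(\varepsilon)\log(2b(\varepsilon))\log(2n)\big).$$

Theorem 3 also limits every DD method that works at finite precision. If it outputs $k$ points, each described by $d$ numbers of $\beta$ bits, then it is a memory with $b=kd\beta$. Lower bounds for replay sets therefore give lower bounds for synthetic sets, losing a factor $d\beta$ and the factors in Theorem 3.

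### 4.3 Exact Distillation

Finally, we determine when exact distillation is possible, again allowing real weights. Let $\mathcal Z_0$ be the space of finitely supported functions $v:Z\to\mathbb R$ with $\sum_zv(z)=0$. Call $v\in\mathcal Z_0$ *invisible* if $\theta(D+tv)=\theta(D)$ whenever $t\in\mathbb R$ and both arguments are datasets.

**Theorem 5.** *Suppose $\theta$ is continuous in the weights. Then the invisible vectors form a subspace of $\mathcal Z_0$. Call its codimension $r\le\infty$ the* rank *of $\theta$. For each integer $m\ge0$, the following are equivalent.*

1. *$r\le m$.*
2. *There are $\phi:Z\to\mathbb R^m$ and a function $f$ with $\theta(D)=f\big(W(D),\sum_zD(z)\phi(z)\big)$ for all $D$.*
3. *$\theta$ has an exact $m$-dimensional memory.*
4. *Every dataset has a replay set of size at most $m+1$ that is an exact CD.*

The construction of [14] for linear regression preserves the sum of $\phi(x,y)=(xx^\top,yx)$. The next result shows that, for regular learners, synthetic data cannot escape this mechanism. For $Z\subseteq\mathbb R^d$, call $\theta$ *locally Lipschitz* if, for each $k$, the map $(a,z)\mapsto\theta(\sum_{i\le k}a_i\delta_{z_i})$ is locally Lipschitz on $([0,\infty)^k\setminus\{0\})\times Z^k$. We assume nothing about how the synthetic points are chosen.

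**Theorem 6.** *Let $\theta$ be locally Lipschitz on $Z\subseteq\mathbb R^d$. If every dataset has an exact CD of the same weight and of size at most $k$, then $r\le k(d+1)-1$. Hence every dataset has an exact replay set of size at most $k(d+1)$. For all $k,d\ge1$, some such learner requires this size.*

*If the distilled sets instead consist of at most $k$ points of unit weight, then $r\le kd$. If their weights are unrestricted, then $r\le k(d+1)$.*

A locally Lipschitz learner therefore has exact CDs of bounded size if and only if its rank is finite. We give two applications.

**Corollary 7.** *(a) Let $\psi$ be the cumulant generating function of a distribution on $\mathbb R$ that is not a point mass, and assume $\psi$ is finite everywhere. On $Z=\mathbb R^p\times\mathbb R$, let $\theta(D)$ minimize the weighted average of $\psi(x^\top\theta)-yx^\top\theta$ plus $\lambda\|\theta\|^2$, where $\lambda>0$. Exact CDs of bounded size exist for all datasets if and only if the distribution is Gaussian.*

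*(b) Let $\ell(z,\theta)$ be real-analytic on $\mathbb R^d\times\mathbb R^P$. Assume that the vectors $\nabla_\theta\ell(z,\theta_0)$ affinely span $\mathbb R^P$ and that the functions $\nabla_\theta\ell(z,\cdot)$ span an infinite-dimensional space. Let the learner run $T\ge2$ gradient steps from $\theta_0$ on the weighted average loss. For all but countably many step sizes, there is no bound on the size needed for exact CDs.*

Part (b) applies to the network $\sum_ja_j\tanh(w_j^\top x)$ with square loss, whenever the initial $a_j,w_j$ are nonzero and $w_i\ne\pm w_j$ for $i\ne j$.

## 5 Discussion

We compared real examples, synthetic examples and general memories under the requirement that a summary remain valid alongside any additional data. Under this requirement, each continuously computed stored number can be traded for one reweighted example, with one extra example for the total weight and a sharply quantified loss in accuracy. Synthetic points can still help, because each has many adjustable coordinates. Theorem 6 gives the exact worst-case value of this advantage for locally Lipschitz learners.

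**Limitations & Future Work** The proofs are not efficient algorithms, and it would be useful to identify memories for which the reduction runs in polynomial time. The replay sets are weighted, so the theorems say nothing about uniform random subsets. The hypotheses concern all reweightings of a dataset and all additional data. They do not cover a method that succeeds on just one dataset or one distribution of future tasks. Nor do we claim that any particular deep network has a small memory. Finally, we do not know whether the logarithms in Theorem 3(b) are needed.

## A Proofs Deferred from Section 4.1

We first record the exchange principle. Suppose $W(U)=W(U')$ and $M(U)=M(U')$. For any additional data $G$, the decoder gives the same output on $U$ and $U'$. By the triangle inequality,
$$\rho\big(\theta(U+G),\theta(U'+G)\big)\le\begin{cases}2\varepsilon&\text{for error }\varepsilon,\\2\varepsilon\,\tau(U,G)&\text{for proportional error }\varepsilon.\end{cases}\tag{1}$$

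We use Dold's theorem [8] in the following form. For a prime $p$, there is no continuous $\mathbb Z_p$-equivariant map from an $(N-1)$-connected free $\mathbb Z_p$-complex to a sphere $S^{N-1}$ on which $\mathbb Z_p$ acts freely.

**Lemma 8.** *Let $M$ take values in $\mathbb R^m$ and be continuous in the weights. Let $|D|=n$ and let $p$ be prime. Then $D=U_1+\dots+U_p$ for datasets $U_j$ that have equal weights and equal values of $M$, and satisfy*
$$\sum_{j=1}^p|U_j|\le n+(p-1)(m+1).$$

*Proof.* If $n\le m+1$, take $U_j=D/p$. Assume $n>m+1$. Define
$$\widehat M(U)=\big(W(U),\ W(U)\arctan M(U)\big)\in\mathbb R^{m+1},\qquad\widehat M(0)=0,$$
with $\arctan$ applied coordinatewise. This map is continuous in the weights, including at $0$.

Let $P$ be the polytope of nonnegative matrices $(a_{zj})$ with row sums $1$, where $z\in\operatorname{supp}D$ and $1\le j\le p$. It is a product of $n$ simplices. Each $a\in P$ decomposes $D$ into the parts $U_j(z)=a_{zj}D(z)$. The smallest face containing $a$ has dimension $\sum_j|U_j|-n$.

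Put $N=(p-1)(m+1)$ and let $P_N$ be the union of the faces of dimension at most $N$. As the $N$-skeleton of a contractible complex, $P_N$ is $(N-1)$-connected. The group $\mathbb Z_p$ acts by cyclically permuting columns. Since $p$ is prime, only the center of $P$ has a nontrivial stabilizer. The center is not in $P_N$, because $\dim P=(p-1)n>N$.

The map
$$a\longmapsto\Big(\widehat M(U_j)-\frac1p\sum_{i=1}^p\widehat M(U_i)\Big)_{j=1}^p$$
is continuous and equivariant. It takes values in the $N$-dimensional space of $p$-tuples in $\mathbb R^{m+1}$ with sum zero, and $\mathbb Z_p$ acts freely on the unit sphere of this space. If the map had no zero on $P_N$, normalizing it would contradict Dold's theorem. At a zero, all $U_j$ have weight $W(D)/p>0$, and hence they also have equal values of $M$. □

*Proof of Theorem 1.* Apply Lemma 8 and relabel so that $U_1$ has the smallest size. Then $pU_1$ is a replay set for $D$, and
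$$|pU_1|\le m+1+\Big\lfloor\frac{n-m-1}{p}\Big\rfloor.\tag{2}$$
Let $H_i=iU_1+U_{i+1}+\dots+U_p$, so that $H_1=D$ and $H_p=pU_1$. For any $E$, passing from $H_i+E$ to $H_{i+1}+E$ exchanges $U_{i+1}$ for $U_1$ inside a dataset of weight $W(D)+W(E)$.

For (a), choose a prime $p>n$. Then (2) gives size at most $m+1$. By (1), each of the $p-1$ exchanges moves the model by at most $2\varepsilon\tau(D,E)/p$. The total is at most $2\varepsilon\tau(D,E)$.

For (b), take $p=2$. There is one exchange, so $2U_1$ is a $2\varepsilon$-CD of $D$. Apply this step $j$ times. The errors add, and iterating (2) gives the stated size. The floor vanishes once $2^j\ge n-m$. □

*Proof of Theorem 2.* (a) Let $Z=\mathbb R^m$ and let $\theta$ be the weighted mean. The mean is an exact memory. If $D$ is uniform on $m+1$ affinely independent points, its mean is not in the convex hull of any proper subset of them.

(b) Let $\theta(D)=H(D)$ be the Shannon entropy of $D/W(D)$ in bits, and take $M=H$. With $\tau=\tau(D,E)$,
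$$0\le H(D+E)-\tau H(D)-(1-\tau)H(E)\le1,$$
where the $H(E)$ term is omitted for empty $E$. Indeed, the middle expression is the mutual information between a sample from the mixture and the binary label of its component. The decoder $\tau H(D)+(1-\tau)H(E)+1/2$ therefore has error $1/2$. For the given datasets, $H(D)=\log_2n$ and $H(D')\le\log_2k$. Now take $E$ empty.

(c) Let $\theta(D)=D/W(D)\in\ell_1(Z)$. The decoder $E/(W(D)+W(E))$ has error exactly $\tau(D,E)$. A distribution on at most $k$ points is at $\ell_1$ distance at least $2(1-k/n)$ from a uniform distribution on $n$ points. Again take $E$ empty. □

## B Proofs Deferred from Section 4.2

We use two published results.

*Kleitman's theorem* [18]. Let $0\le2t<s$. A family of subsets of an $s$-element set whose pairwise symmetric differences have size at most $2t$ has at most $\sum_{i\le t}\binom si$ members.

*The spread lemma* [2, 12]. A nonempty family $\mathcal G$ of sets is $\kappa$-*spread* if each set $T$ is contained in at most $\kappa^{-|T|}|\mathcal G|$ members. There is an absolute constant $C\ge1$ with the following property. Suppose $\mathcal G$ is $\kappa$-spread and its members have size at most $k$, where $k\ge2$. Keep each element independently with probability $q$, where $C\log k/\kappa\le q\le1$. Then the kept set contains a member of $\mathcal G$ with probability at least $1/2$.

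For a random memory and any finite list of inputs, some outcome is valid on at least half of the list, by averaging. Inequality (1) applies to any two of these inputs with the same code and weight. Its conclusion concerns only $\theta$, so we may choose a different outcome at each step.

*Proof of Theorem 3(a).* Let $G$ be an integer replay set for $D$ of size $s\ge2B$. For nonempty $S\subseteq\operatorname{supp}G$, let $G_S$ be the restriction of $G$ to $S$. Fix an outcome that is valid on at least half of these restrictions, hence on at least $2^{s-2}$ of them. There are at most $2^b$ codes and $n$ weights. So a family of at least $2^{s-B}$ sets $S$ gives valid restrictions with the same code and weight.

Let $t=\lfloor s/2-\sqrt{sB/2}\rfloor\ge0$. Hoeffding's inequality gives
$$\sum_{i\le t}\binom si\le2^se^{-B}<2^{s-B}.$$
By Kleitman's theorem, two members satisfy $|S\triangle S'|\ge2t+1$. We may assume $|S\setminus S'|\ge t+1$.

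The multiset $G'=G-G_S+G_{S'}$ is a replay set for $G$, and it is a $2\varepsilon$-CD of $G$ by (1). It contains no example from $S\setminus S'$. Its size $s'$ is therefore at most $s/2+\sqrt{sB/2}$, which implies
$$\sqrt{s'}\le\sqrt{s/2}+\sqrt B/2.$$

Start from $D$ and repeat this step $j=\lceil\log_2(n/B)\rceil$ times, stopping early if the size falls below $2B$. If we do not stop early, the square root of the final size is at most
$$2^{-j/2}\sqrt n+\frac{\sqrt B}{2-\sqrt2}\le2.71\sqrt B.$$
In either case the size is at most $8B$ and the error is at most $2\varepsilon j$. □

*Proof of Theorem 3(b).* List $D$ as $z_1,\dots,z_n$, with repetitions, and write $D_S=\sum_{i\in S}\delta_{z_i}$. Set $k=2(b+1)$. We maintain a pool $R$ of indices and a stored multiset $Q$ such that $D_R+Q$ is a replay set for $D$. Initially $R=\{1,\dots,n\}$ and $Q=0$. Write $N=|R|$ and $\kappa=N/(2k)$. While $\kappa\ge C\log k$, perform the following round.

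*Finding a core.* Choose an outcome of the memory and a family $\mathcal F$ of $k$-subsets of $R$ such that all $D_S$ with $S\in\mathcal F$ are valid and have the same code, and
$$|\mathcal F|\ge2^{-(b+1)}\binom Nk.$$
Write $\mathcal F_K$ for the members containing $K$. Choose $K$ maximal under inclusion subject to $|\mathcal F_K|\ge\kappa^{-|K|}|\mathcal F|$; the empty set satisfies this condition. Then
$$\kappa^{-|K|}2^{-(b+1)}\binom Nk\le|\mathcal F_K|\le\Big(\frac kN\Big)^{|K|}\binom Nk=(2\kappa)^{-|K|}\binom Nk.$$
Hence $|K|\le b+1=k/2$. By maximality, $\mathcal G=\{S\setminus K:S\in\mathcal F_K\}$ is $\kappa$-spread. Its members have size $k-|K|\ge k/2$.

*Finding disjoint parts.* Assign each index of $R\setminus K$ independently and uniformly to one of $h=\lfloor\kappa/(C\log k)\rfloor$ classes. By the spread lemma, the expected number of classes containing a member of $\mathcal G$ is at least $h/2$. So there are disjoint $P_1,\dots,P_J\in\mathcal G$ with $J\ge\kappa/(4C\log k)$.

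*Exchanging.* For $i=2,\dots,J$ in turn, exchange $D_K+D_{P_i}$ for $D_K+D_{P_1}$. Each exchange is possible, since $D_K$ is still present and $P_i$ has not been touched. By (1), for any $E$ it moves the model by at most
$$\frac{2\varepsilon k}{n+W(E)}\le\frac{4\varepsilon|P_i|}{n+W(E)}.\tag{3}$$
Now remove $P_1,\dots,P_J$ from the pool and add $J\cdot D_{P_1}$ to $Q$. This ends the round.

Each index leaves the pool at most once. Summing (3) over all rounds therefore gives error at most $4\varepsilon\tau(D,E)$.

A round adds at most $k$ distinct examples to $Q$ and removes at least $Jk/2\ge N/(16C\log k)$ indices from the pool. There are thus $O(\log k\log(2n))$ rounds. The final pool has fewer than $2Ck\log k$ indices, so the total size is $O(k\log k\log(2n))$. □

*Proof of Corollary 4.* The second bound is Theorem 3(b). For the first, encode a replay set by $k(\varepsilon)$ pairs, each consisting of an element of $X$ and a multiplicity in $\{0,\dots,n\}$. There are at most $(n+1)^{2k(\varepsilon)}$ codes. The decoder trains on the encoded set together with $E$. □

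## C Proofs Deferred from Section 4.3

**Lemma 9.** *Let $\theta$ be continuous in the weights. Let $X\subseteq Z$ be a finite set that supports no nonzero invisible vector. Then there is $\eta>0$ such that no two distinct datasets on $X$ of weight $\eta$ are exact CDs of each other.*

*Proof.* Suppose not. For each $j$, take distinct $D_j,D_j'$ on $X$ of weight $1/j$ that are exact CDs of each other. Put $u_j=D_j'-D_j$. Then $u_j\to0$, and along a subsequence $u_j/\|u_j\|$ converges to a unit vector $v\in\mathcal Z_0$ supported on $X$. We show that $v$ is invisible, which is a contradiction.

Let $G$ and $G+tv$ be datasets. By swapping them if necessary, we may take $t>0$. First assume both are at least $c>0$ on $X$. Let $N_j=\lfloor t/\|u_j\|\rfloor$, so that $N_ju_j\to tv$. For large $j$, every $G+iu_j$ with $0\le i\le N_j$ is at least $c/2\ge1/j$ on $X$. Hence $G+iu_j=D_j+E$ for some $E\ge0$, and then $G+(i+1)u_j=D_j'+E$. These two datasets give the same model. Thus $\theta(G)=\theta(G+N_ju_j)$, and continuity gives $\theta(G)=\theta(G+tv)$.

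For general $G$, apply this argument to $G+c\mathbf 1_X$ and let $c\downarrow0$. □

*Proof of Theorem 5.* Let $V$ be the set of invisible vectors. It is closed under scalar multiples by definition. Let $u,v\in V$, and suppose $D$ and $D+t(u+v)$ are datasets. Add weight $c>0$ to both at every point of $\operatorname{supp}u\cup\operatorname{supp}v$. Join the resulting datasets by alternating steps $tu/N$ and $tv/N$. This path stays within $O(1/N)$ of the segment between them, so it is nonnegative for large $N$. No step changes the model. Letting $c\downarrow0$ shows $u+v\in V$.

(1)⇒(2). Choose a linear map $\Phi:\mathcal Z_0\to\mathbb R^m$ with kernel $V$. Fix $z_0\in Z$ and set $\phi(z)=\Phi(\delta_z-\delta_{z_0})$. If $D$ and $D'$ have the same weight and the same sum of $\phi$, then $\Phi(D'-D)=0$. So $D'-D$ is invisible and $\theta(D')=\theta(D)$.

(2)⇒(3). Store the sum of $\phi$.

(3)⇒(4). Apply Theorem 1 with $\varepsilon=0$. Datasets of size at most $m$ are their own replay sets.

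(4)⇒(1). Suppose $r\ge m+1$. The vectors $\delta_z-\delta_{z_0}$ span $\mathcal Z_0$, so $m+1$ of them are independent modulo $V$. They involve a set $X$ of $m+2$ examples, which supports no nonzero invisible vector. By Lemma 9, the uniform dataset of weight $\eta$ on $X$ is its own only exact replay set. This contradicts (4). □

*Proof of Theorem 6.* Let $q$ be $k(d+1)-1$, $kd$ or $k(d+1)$ in the three respective cases. For inputs of a fixed weight, the allowed distilled sets are parametrized, through their weights and locations, by finitely many subsets of $\mathbb R^q$. We prove $r\le q$.

Suppose $r\ge q+1$. As above, choose a set $X$ of $q+2$ examples supporting no nonzero invisible vector, and take $\eta$ from Lemma 9. Identify the datasets on $X$ of weight $\eta$ with a full-dimensional simplex $\Delta\subset\mathbb R^{q+1}$. Fix a closed ball $B(c,2\delta)\subseteq\Delta$.

Consider the real-valued functions $D\mapsto\rho(\theta(D+E),\vartheta)$, indexed by $E$ and $\vartheta\in\Theta$. They are continuous on $\Delta$, and by Lemma 9 they separate its points. The Stone–Weierstrass theorem gives a map $h$ into $\mathbb R^{q+1}$, whose coordinates are polynomials in finitely many of these functions, with $\|h(D)-D\|\le\delta$ on $\Delta$.

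For $y\in B(c,\delta)$, the map $x\mapsto y+x-h(x)$ sends $B(c,2\delta)$ into itself. Brouwer's theorem gives a fixed point, at which $h(x)=y$. So $h(\Delta)$ has positive Lebesgue measure.

On the other hand, the formula for $h$ makes sense on all datasets, and it takes the same value on a dataset and on any exact CD of it. Thus $h(\Delta)$ lies in the image under $h$ of the allowed distilled sets. On these, $h$ is a locally Lipschitz function of $q$ parameters, so the image has measure zero in $\mathbb R^{q+1}$. This contradiction proves $r\le q$. The replay bound follows from Theorem 5.

For sharpness, let $Z=\mathbb R^d$. Let $\theta(D)$ be the vector of weighted sums of the monomials
$$z_1^j\quad(0\le j<2k),\qquad z_1^jz_i\quad(0\le j<k,\ 2\le i\le d).$$
These are $k(d+1)$ linearly independent functions, including the constant. Hence $r=k(d+1)-1$, and by Theorem 5 some dataset needs a replay set of size $k(d+1)$.

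Since this $\theta$ is additive, it remains to match $\theta(D)$ with $k$ synthetic points. Merge examples with the same first coordinate into their weighted mean, which preserves $\theta$. If at most $k$ points remain, we are done. Otherwise, Gaussian quadrature for the first marginal gives $k$ distinct nodes with positive weights that match all moments of degree below $2k$. For each $i\ge2$, matching the sums of $z_1^jz_i$ is then an invertible Vandermonde system for the $i$th coordinates of these $k$ points. □

*Proof of Corollary 7.* Both learners are locally Lipschitz: the first by strong convexity and the implicit function theorem, and the second as a composition of smooth maps. By Theorems 5 and 6, it suffices to decide whether the rank is finite. Write $\ell$ for the per-example loss and $L_v=\sum_zv(z)\ell(z,\cdot)$.

(a) In the Gaussian case $\psi$ is quadratic, so the features $(xx^\top,x,yx)$ give finite rank. Otherwise $\psi$ is real-analytic and is not a polynomial, because Marcinkiewicz's theorem [24] states that a polynomial cumulant generating function has degree at most two. Hence $\psi^{(j)}(0)\ne0$ for infinitely many $j$.

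Let $v$ be invisible. If $D$ is positive on $\operatorname{supp}v$, subtracting the optimality conditions for $D$ and $D+tv$ gives $\nabla L_v(\theta(D))=0$. By continuity, this holds for all $D$.

Fix $y\ne\psi'(0)$. Training on the single example $(ae_1,y)$ gives $u(a)e_1$, where $u$ is continuous, $u(0)=0$ and $u(1)\ne0$. Now suppose $v$ has values $v_i$ at examples $(a_ie_1,y)$ with distinct $a_i>0$, and vanishes elsewhere. Then
$$\sum_iv_ia_i\big(\psi'(a_iu)-y\big)=0$$
for $u$ in an interval, and hence for all $u$. Differentiating at zero gives $\sum_iv_ia_i^j=0$ for infinitely many $j$. If $v\ne0$, the largest $a_i$ with $v_i\ne0$ would dominate these sums. So $v=0$. An infinite-dimensional subspace of $\mathcal Z_0$ thus contains no nonzero invisible vector, and $r=\infty$.

(b) Fix $N$. The functions $\nabla L_v$ with $v\in\mathcal Z_0$ form an infinite-dimensional space of analytic functions. Vanishing to a given order at $\theta_0$ imposes finitely many linear conditions. We can therefore choose $v_1,\dots,v_N\in\mathcal Z_0$ such that the leading Taylor terms $Q_i$ of $\nabla L_{v_i}$ at $\theta_0$ are nonzero and homogeneous of degrees $1\le j_1<\dots<j_N$.

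Let $D$ have weight one, put $g(D)=\nabla L_D(\theta_0)$, and let $\alpha$ be the step size. The iterates satisfy $\theta_s=\theta_0-s\alpha g(D)+O(\alpha^2)$. The iteration makes sense for signed weights, so let $J_v(D,\alpha)$ be the derivative of $\theta_T$ in the weight direction $v$. It is linear in $v$. If $v$ is invisible, it vanishes when $D$ is positive on $\operatorname{supp}v$, and hence for all $D$ by continuity. The chain rule gives
$$J_{v_i}(D,\alpha)=-\alpha\sum_{s=0}^{T-1}\big(I+O(\alpha)\big)\nabla L_{v_i}(\theta_s)=-\alpha^{j_i+1}\Big(\sum_{s=1}^{T-1}s^{j_i}\Big)Q_i(-g(D))+O(\alpha^{j_i+2}).$$

The values $g(D)$ fill a convex set with nonempty interior. Since the degrees differ, the functions $D\mapsto Q_i(-g(D))$ are linearly independent. Choose $N$ pairs, each consisting of a dataset and an output coordinate, on which their values form a nonsingular matrix. The corresponding determinant of the $J_{v_i}$ is analytic in $\alpha$, and the expansion shows that it is not identically zero. Outside its countable zero set, no nontrivial combination of the $v_i$ is invisible, so $r\ge N$. Taking the union of the exceptional sets over $N$ proves (b).

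Finally, we check the hypotheses for $f(x)=\sum_ja_j\tanh(w_j^\top x)$ and $\ell=(f(x)-y)^2/2$. If the $c_j$ are nonzero and have distinct absolute values, then the functions $\tanh(c_jt)$ and $t\operatorname{sech}^2(c_jt)$ are linearly independent. Indeed, the complex pole nearest the origin belongs only to the two functions with the largest $|c_j|$, and has a different order in each. Their coefficients in any linear relation must vanish, and we continue by induction.

Restricting $x$ to generic lines now shows that the coordinates of $\nabla_\theta f(x)$ at initialization are linearly independent functions of $x$. Since $y$ is free, the loss gradients affinely span parameter space. Also, the difference of $\partial\ell/\partial a_1$ at $(x,0)$ and $(x,1)$ is $\tanh(w_1^\top x)$. For $x=e_1,2e_1,\dots$, these are linearly independent functions of $w_1$, so the second hypothesis holds as well. □
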